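# Cost-Independent Feedback Optimization of Stable Linear Plants: A Long-Memory Controller and Limits of Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization steers a plant to an optimal steady state by running an optimization algorithm on measurements. Tuning rules for uncertain plants rely on constants of the optimization problem, such as moduli of strong convexity, smoothness, or metric subregularity. This paper shows that none of these is needed for stable linear plants. We apply a proximal primal-dual step to an average of past signals whose weights decay as $t^{-2}$. The resulting controller is time-invariant and infinite-dimensional, and it is tuned from the DC gain and a high-pass bound on the remaining dynamics. For every closed convex problem with a saddle point, it respects the input constraints at all times and approaches the optimal set with residual $O(\log^2 t/t)$. This order is optimal among robustly stable linear time-invariant controllers with finitely many projections and uniformly bounded overshoot. If the input set is bounded, the output cost is Lipschitz, and the disturbance drifts at speed $\nu$, the same controller has root-mean-square residual $O(\sqrt\nu\log(1/\nu))$. Every deterministic causal controller has worst-case residual $\Omega(\sqrt\nu)$.

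## I. Introduction

The operating point of a physical system is often specified by a convex program whose data depend on unmeasured disturbances. Feedback optimization solves such a program by placing the plant inside the algorithm [1], [2]. Ideally, the controller would be tuned once for the plant, and costs and constraints could then be exchanged freely.

Present theory does not allow this. Timescale separation bounds the gain in terms of the smoothness of the cost [3]. Primal-dual controllers are analyzed under strong convexity [4], [5], and output inequalities are regularized in [5], which moves the optimum. Carnevale et al. [6] replace strong convexity by metric subregularity, but their admissible gain vanishes as the subregularity constant grows. Other works avoid timescale separation through a dominance condition [7], a monotone plant [8], or a dynamic model combined with smooth, strongly convex costs [9].

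Jakob and Iannelli [10] recently cast the design as a robust control problem. They describe unmodeled dynamics by a high-pass weight and introduce dynamic projected primal-dual (Dyn-PPD) controllers, in which a linear filter is followed by a projection. Their synthesis still requires smooth costs and a strongly convex input cost, which excludes linear programs. This raises two questions. Can one filter serve every convex problem and every plant in the uncertainty set? If so, how well can it perform?

We answer both questions for stable linear time-invariant (LTI) plants with known DC gain. The contributions are as follows.

1. We give an explicit infinite-dimensional controller whose tuning does not involve the costs. For every closed convex problem with a saddle point, its residual at time $t$ is $O(\log^2t/t)$, with a constant that depends on the plant and the initial error but not otherwise on the problem (Theorem 3).
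2. We prove that both logarithms are necessary for robustly stable LTI controllers with uniformly bounded overshoot, whatever their order and for any finite number of projections (Theorem 5).
3. For bounded input sets and Lipschitz output costs, the same controller tracks drifting disturbances without knowing their speed (Theorem 4). Its worst-case residual is within one logarithm of what any deterministic causal controller can achieve (Theorem 6).

Several ingredients are borrowed. The primal-dual step and its metric come from [11], [12]. Averaging over all past iterates goes back to Mann [13]. The weight $1/t$ that our filter leaves on the initial data resembles Halpern's iteration [14], which attains residual $O(1/t)$ with a clock and no plant [15]. Volterra equations with monotone operators and their energy identities are classical [16], [17], as is the use of non-rational filters for robustness [18]. To our knowledge, the closed-loop guarantees and the lower bounds are new.

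**Organization.** Section II states the problem and the controller. Section III establishes convergence and tracking, Section IV gives the lower bounds, and Section V concludes. The theorems are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $G[\,u\,]$ for the zero-state response of a system $G$, and $*$ for convolution on $[0,t]$. We set $\mathrm{rms}(\xi)=\limsup_{T\to\infty}(\frac1T\int_0^T\|\xi\|^2)^{1/2}$. For a convex function $\Phi$, the subdifferential, conjugate, and proximal map are $\partial\Phi$, $\Phi^*$, and $\mathrm{prox}_\Phi$ [19]. The indicator function of a set $\mathcal U$ is $\mathcal I_{\mathcal U}$, and the projection onto it is $\mathcal P_{\mathcal U}$.

## II. Problem Formulation and Motivation

### A. The Plant and Optimal Steady-State Problem

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx+Du+w \tag{1}$$
with unmeasured disturbance $w$. Constant disturbances in the state equation reduce to this form by a shift of $x$. Let $G$ be the transfer matrix from $u$ to $y$. The designer knows only $\Pi=G(0)$ and two numbers $\gamma,\tau>0$.

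**Assumption 1.** The matrix $A$ is Hurwitz, and for all $\omega\in\mathbb R$,
$$\|G(j\omega)-\Pi\|\le|W(j\omega)|,\qquad W(s):=\frac{\gamma\tau s}{1+\tau s}.$$

This is the uncertainty model of [10] with a static nominal plant and a first-order weight. Every plant with Hurwitz $A$ satisfies it for large enough $\gamma$. We also admit the static plant $y=\Pi u+w$.

Let $\Phi_1,\Phi_2$ be closed, proper, convex, and possibly infinite-valued. The optimal steady-state (OSS) problem is
$$\min_{u,y}\ \Phi_1(u)+\Phi_2(y)\quad\text{s.t.}\quad y=\Pi u+w. \tag{2}$$
Input and output constraints enter through indicator functions. Mixed constraints on $Eu+Fy$ are covered by appending this signal to the output. With $z=\mathrm{col}(u,\lambda)$, the saddle points of (2) are the zeros of the maximal monotone operator
$$F_w(z):=\big(\partial\Phi_1(u)+\Pi^\top\lambda\big)\times\big(\partial\Phi_2^*(\lambda)-\Pi u-w\big).$$

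**Assumption 2.** The set $\mathcal Z^\star:=F_w^{-1}(0)$ is nonempty.

We measure performance by the residual
$$\mathrm{res}_w(u):=\inf_\lambda\ \mathrm{dist}\big(0,F_w(u,\lambda)\big).$$
If $\mathrm{res}_w(u)<\epsilon$, then $u$ solves (2) exactly after $w$ and the linear term of $\Phi_1$ are perturbed by less than $\epsilon$.

### B. A Primal-Dual Controller with Memory

Let $r\ge0$ be a kernel of unit mass with Laplace transform $R$, and let $\alpha>0$. We study the controller
$$\begin{aligned}
\bar z(t)&=\mathrm{col}(\bar u,\bar\lambda)(t)=\int_0^\infty r(s)\,z(t-s)\,ds,\\
u&=\mathrm{prox}_{\alpha\Phi_1}\big(\bar u-\alpha\Pi^\top\bar\lambda\big),\\
\lambda&=\mathrm{prox}_{\alpha\Phi_2^*}\big(\bar\lambda+\alpha(y+\Pi(u-\bar u))\big).
\end{aligned}\tag{3}$$
It is initialized with a bounded measurable history $z(t)$, $t<0$. There is no algebraic loop, and $u(t)\in\mathrm{dom}\,\Phi_1$ for all $t\ge0$.

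An exponential kernel gives an ordinary primal-dual flow, with gain inversely proportional to the mean of $r$. To see why lowering this gain is not enough, take
$$\Pi=\begin{bmatrix}1&0\end{bmatrix},\quad \Phi_1=\mathcal I_{\mathcal U_\sigma},\quad \mathcal U_\sigma=\{u: u_1=\sigma u_2\},\quad \Phi_2=\mathcal I_{\{0\}}, \tag{4}$$
with $\sigma\neq0$. For $G=[\,1\ \ W\,]$ the closed loop is linear, with characteristic equation
$$(1+\sigma^2)(1-R)^2/\alpha^2+\sigma R\,\big(\sigma(2-R)+W\big)=0.$$
Suppose that $r$ has finite mean $m$. Substitute $s=-\sigma\mu$, divide by $\sigma^2$, and let $\sigma\uparrow0$. The limit $m^2\mu^2/\alpha^2-\gamma\tau\mu+1$ has both roots in the open right half-plane. By Hurwitz's theorem, the loop is unstable for all small $\sigma<0$, whatever $\alpha$ and $m$ are.

The kernel must therefore have infinite mean. We choose
$$r(t)=\frac{\tau}{(\tau+t)^2},\qquad \alpha=\frac1{\|\Pi\|+\gamma}. \tag{5}$$
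The closed loop is then a Volterra equation with globally Lipschitz nonlinearities. For Lipschitz $w$ it has a unique solution, which is locally Lipschitz on $[0,\infty)$.

## III. Convergence Analysis with IQCs

In all derivations we rescale time so that $\tau=1$, and we set
$$k(t):=\int_t^\infty r=\frac1{1+t},\qquad \ell(t):=\log(3+t).$$
The symbol $\lesssim$ hides constants that depend only on $(A,B,C,D)$ and $\gamma$.

### A. An Integral Quadratic Constraint for the Plant and the Filter

Define
$$M:=\begin{bmatrix}I/\alpha&-\Pi^\top\\-\Pi&I/\alpha\end{bmatrix}\succeq\gamma I,\qquad d:=y-\Pi u-w.$$
The optimality conditions of the two proximal steps in (3) read
$$p:=M(\bar z-z)+\mathrm{col}(0,d)\in F_w(z), \tag{6}$$
so that $\mathrm{res}_w(u)\le\|p\|$. Fix a reference point $z^\circ=\mathrm{col}(u^\circ,\lambda^\circ)$, and put
$$\zeta=z-z^\circ,\qquad \tilde x=x+A^{-1}Bu^\circ,\qquad \varrho=\sup_{t<0}\|\zeta(t)\|+\|\tilde x(0)\|.$$
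Then
$$p=\beta-H[\,\zeta\,],\qquad H(s):=(1-R(s))M-\begin{bmatrix}0&0\\G(s)-\Pi&0\end{bmatrix}, \tag{7}$$
where
$$\beta(t)=M\int_0^\infty r(t+s)\zeta(-s)\,ds+\mathrm{col}(0,Ce^{At}\tilde x(0)).$$
In the time domain,
$$H[\,\xi\,]=\Big(\int_0^\infty h\Big)\xi-h*\xi,\qquad h(t)=r(t)M+\begin{bmatrix}0&0\\Ce^{At}B&0\end{bmatrix}.$$
Since $A$ is Hurwitz,
$$\|h\|\lesssim r,\quad\|\dot h\|\lesssim k^3,\quad\|\beta\|\lesssim\varrho k,\quad\|\dot\beta\|\lesssim\varrho r. \tag{8}$$

For an interval $I=[S,T]$, define the energy
$$\mathcal E_I(\xi):=\int_I k(T-t)\|\xi(t)\|^2dt+\iint_{S<s<t<T}r(t-s)\|\xi(t)-\xi(s)\|^2\,ds\,dt.$$
It does not decrease when $I$ is extended to the left.

**Lemma 1.** Let Assumption 1 hold. Every square-integrable $\xi$ supported in $I$ satisfies
$$\int_I\xi^\top H[\,\xi\,]\ \ge\ \frac\gamma8\Big(\mathcal E_I(\xi)+\int_Ik(t-S)\|\xi(t)\|^2dt\Big).$$

*Proof.* We have $R(s)=\int_0^\infty e^{-a}\frac{a}{s+a}\,da$. Since $1+a^2\le e^a$ for $a\ge0$, it follows for $\omega>0$ that
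$$\mathrm{Re}(1-R(j\omega))=\int_0^\infty\frac{\omega e^{-\omega a}}{1+a^2}\,da\ge\frac{\omega}{1+\omega}\ge\frac{|W(j\omega)|}{\sqrt2\,\gamma}.$$
The Hermitian part of the last matrix in (7) has norm at most $|W|/2$. Hence the Hermitian part of $H(j\omega)$ is at least $\frac\gamma4\mathrm{Re}(1-R(j\omega))I$. By Parseval's theorem,
$$\int_I\xi^\top H[\,\xi\,]\ge\frac\gamma4\int_I\xi^\top(\xi-r*\xi).$$
Expanding the square in $\mathcal E_I$ shows that the last integral is half the bracket in the claim. ∎

The plant enters at first order in $\omega$. The damping $\mathrm{Re}(1-R(j\omega))$ is also of first order for (5), whereas it is of second order for an exponential kernel. We will also need an interpolation inequality.

**Lemma 2.** There is an absolute constant $c$ such that, for $1\le L\le|I|$ and $\zeta$ Lipschitz on $I$,
$$\int_I\|\dot\zeta\|^2\le c\Big(L\,\mathcal E_I(\dot\zeta)+\min\Big\{\frac{\mathcal E_I(\zeta)}{L},\ \frac{|I|\sup_I\|\zeta\|^2}{L^2}\Big\}\Big).$$

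*Proof.* Split $I$ into intervals $J$ with $L\le|J|\le2L$ and midpoints $t_J$. Let $\xi_J$ be the mean of $\xi$ on $J$, and let
$$V_J(\xi):=\int_J\|\xi-\xi_J\|^2=\frac1{|J|}\iint_{s<t,\ s,t\in J}\|\xi(t)-\xi(s)\|^2.$$
As $1/r\le4|J|^2$ on $[0,|J|]$, we have $\sum_JV_J(\xi)\le8L\,\mathcal E_I(\xi)$.

The function $\zeta-\zeta_J-(t-t_J)(\dot\zeta)_J$ has zero mean and derivative $\dot\zeta-(\dot\zeta)_J$. Poincaré's inequality gives
$$\tfrac1{12}|J|^3\|(\dot\zeta)_J\|^2\le2V_J(\zeta)+2|J|^2V_J(\dot\zeta).$$
Thus $\int_J\|\dot\zeta\|^2\le25V_J(\dot\zeta)+24V_J(\zeta)/L^2$. Sum over $J$, and note that also $V_J(\zeta)\le|J|\sup_I\|\zeta\|^2$. ∎

### B. Convergence Under Constant Disturbances

**Theorem 3.** Let Assumptions 1 and 2 hold with $w$ constant, and consider the closed loop (1), (3), (5). Take any $z^\star\in\mathcal Z^\star$, and define $\varrho$ with $z^\circ=z^\star$. There is a constant $c$, depending only on $(A,B,C,D,\gamma,\tau)$, such that for all $t\ge0$,
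$$\|z(t)-z^\star\|\le c\varrho,\qquad \mathrm{res}_w(u(t))+\|d(t)\|\le c\varrho\,\frac{\log^2(3+t/\tau)}{1+t/\tau}.$$
Moreover, $\mathrm{dist}(z(t),\mathcal Z^\star)\to0$. If the history has a limit $z_{-\infty}$ as $t\to-\infty$, then $z(t)$ converges to the point of $\mathcal Z^\star$ closest to $z_{-\infty}$ in the norm defined by $M$.

*Proof.* See Appendix A. ∎

The history is arbitrary, so the theorem applies again after each step change of the disturbance or the costs. No reset is needed.

**Remark 1.** A finite-order version trades accuracy for order. Fix $z_0$ and $m\ge1$, and use
$$\bar z=R_m[\,z\,]+2^{-m}z_0,\qquad R_m(s)=\sum_{i=0}^{m-1}\frac{2^{-i-1}}{1+2^i\tau s},\qquad \alpha=\frac1{\|\Pi\|+8\gamma}.$$
On each dyadic frequency band a single term gives $\mathrm{Re}(1-R_m)\ge\max\{2^{-m},|W|/(8\gamma)\}$. The Hermitian part of $H(j\omega)$ is then at least $4\gamma2^{-m}I$. Let $z_m$ be the zero of $F_w+2^{-m}M(\cdot-z_0)$. Monotonicity shows that $z-z_m$ is square integrable. The filter and plant states therefore converge, and $z\to z_m$. The residual at this point is at most $2^{-m}\|M\|\,\|z_0-z^\star\|$.

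### C. Tracking Under Drifting Disturbances

For time-varying $w$ we impose a boundedness condition.

**Assumption 3.** The sets $\mathrm{dom}\,\Phi_1$ and $\mathrm{dom}\,\Phi_2^*$ lie in balls of radius $b$ around the origin.

The second condition means that $\Phi_2$ is $b$-Lipschitz. It admits exact penalties for output constraints.

**Theorem 4.** Let Assumptions 1 and 3 hold, and let $w$ be $\nu$-Lipschitz in time with $0<\tau\nu\le b$. Then the closed loop (1), (3), (5) satisfies
$$\mathrm{rms}\big(\mathrm{res}_{w}(u)\big)\le c\sqrt{\tau\nu b}\,\log\Big(3+\frac b{\tau\nu}\Big),$$
where $c$ depends only on $\|\Pi\|$ and $\gamma$.

*Proof.* See Appendix B. ∎

## IV. Limits of Performance

### A. Linear Controllers with Projections

We return to the problems (4) and add the line $\mathcal U_\infty=\{u:u_2=0\}$. An *$N$-projection controller* is a causal real LTI system, of finite or infinite order, that does not depend on $\sigma$. It has inputs $y,q_1,\dots,q_N$ and outputs $u,v_1,\dots,v_N$, and its loops are closed by $q_i=\mathcal P_{\mathcal U_\sigma}(v_i)$. On (4), this class contains (3) and both Dyn-PPD controllers of [10].

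We call the controller *robustly stable* if the following holds for every $\sigma\in(\mathbb R\setminus\{0\})\cup\{\infty\}$ and every plant satisfying Assumption 1. The loop is well posed, and the transfer matrices from signals added to $y$ and $q$ to the signals $u$ and $v$ belong to $\mathcal H_\infty$.

**Theorem 5.** Consider a robustly stable $N$-projection controller. Let it act on the static plant, starting from rest, with $w\equiv1$, so that $u^\star=-\mathrm{col}(1,1/\sigma)$. Suppose that for all real $\sigma\ne0$ and all $t\ge0$,
$$\|u(t)-u^\star\|\le C_0\|u^\star\|,\qquad |y(t)|+\mathrm{dist}(u(t),\mathcal U_\sigma)\le\varphi(t)\|u^\star\|, \tag{9}$$
where $\varphi$ is measurable and locally bounded. Then, with an absolute constant $c_0>0$,
$$\limsup_{t\to\infty}\ \frac{t\,\varphi(t)}{\log^2t}\ \ge\ \frac{c_0\,\gamma\tau}{N^2C_0}.$$

*Proof.* See Appendix C. ∎

The controller (3), (5) meets these hypotheses with $N=1$. On (4), its loop is governed by the compression of
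$$H(s)+\begin{bmatrix}0&\Pi^\top\\-\Pi&0\end{bmatrix}$$
to $\mathcal U_\sigma\times\mathbb R$. This matrix is continuous on the closed right half-plane, including infinity. For $s\neq0$, its Hermitian part is positive definite by the proof of Lemma 1 and the Poisson formula. At $s=0$ it is invertible because $\Pi$ does not vanish on $\mathcal U_\sigma$. Its inverse therefore lies in $\mathcal H_\infty$, which gives robust stability.

Theorem 3 supplies (9) with $\varphi(t)=O(\log^2t/t)$. Hence $\log^2t/t$ is the optimal order in this class.

### B. Arbitrary Causal Controllers

Theorem 5 does not cover time-varying or general nonlinear controllers. For drifting disturbances, a lower bound holds for these as well.

**Theorem 6.** Let $\Pi=[\,1\ \ 0\,]$ and $0<\tau\nu\le b\min\{\gamma,1/\gamma\}$. There are costs satisfying Assumption 3 with the following property. Consider any deterministic causal controller from $y$ to $u\in\mathrm{dom}\,\Phi_1$ whose closed loops are well posed. It may depend on the costs and on $\gamma,\tau,\nu$. Then there are a plant satisfying Assumption 1 and a $\nu$-Lipschitz disturbance for which
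$$\mathrm{rms}\big(\mathrm{res}_w(u)\big)\ge\tfrac1{60}\sqrt{\gamma\tau\nu b}.$$

*Proof.* See Appendix D. ∎

As $\nu\to0$, the single controller (3), (5) thus loses at most a logarithmic factor in the worst case against controllers designed for the particular problem and drift speed.

## V. Conclusion

For stable linear plants, the DC gain and a high-pass bound on the remaining dynamics suffice to tune one time-invariant controller for all convex OSS problems with a saddle point. Its rate $\log^2t/t$ is optimal among robustly stable LTI controllers with finitely many projections and uniformly bounded overshoot. For bounded input sets and Lipschitz output costs, its tracking error is optimal up to a logarithm among all deterministic causal controllers.

We do not know whether this last logarithm can be removed. Nonlinear plants and errors in the DC gain also remain open.

## Appendix

### A. Proof of Theorem 3

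Take $z^\circ=z^\star$, and abbreviate $\ell=\ell(T)$. Since $z^\star$ is a fixed point of the Lipschitz maps in (3), we have $\|\zeta(0)\|\lesssim\varrho$.

*Step 1: Energy of $\zeta$.* By (6) and monotonicity, $\zeta^\top p\ge0$. Lemma 1 and (7) give
$$\frac\gamma8\Big(\mathcal E_{[0,T]}(\zeta)+\int_0^Tk\|\zeta\|^2\Big)\le\int_0^T\zeta^\top\beta. \tag{10}$$
By (8) and the Cauchy–Schwarz inequality, the right side is $\lesssim\varrho\,(\ell\int_0^Tk\|\zeta\|^2)^{1/2}$. Therefore
$$\mathcal E_{[0,T]}(\zeta)+\int_0^Tk\|\zeta\|^2\lesssim\varrho^2\ell. \tag{11}$$

*Step 2: A first bound on $\dot z$.* Differentiating the filter yields
$$\dot{\bar z}(t)=r(t)\zeta(t)-\int_0^t\dot r(t-s)\big(\zeta(t)-\zeta(s)\big)ds+\int_0^\infty\dot r(t+s)\zeta(-s)\,ds.$$
Since $|\dot r|\le2r$ and $r^2\le k$, (11) implies $\int_0^T\|\dot{\bar z}\|^2\lesssim\varrho^2\ell$.

By (3), $\|\dot u\|\lesssim\|\dot{\bar z}\|$ and $\|\dot\lambda\|\lesssim\|\dot{\bar z}\|+\|\dot y\|$. Also, $\dot y=G[\,\dot u\,]+Ce^{At}\dot x(0)$ with $\|\dot x(0)\|\lesssim\varrho$. Hence
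$$\int_0^T\|\dot z\|^2\lesssim\varrho^2\ell. \tag{12}$$
This gives the claimed bounds on any fixed bounded interval, so let $T\ge8$ from now on.

*Step 3: Localization.* Monotonicity applied at nearby times gives $\dot z^\top\dot p\ge0$ almost everywhere. From (7),
$$\dot p=-H[\,\dot z\,]+h\,\zeta(0)+\dot\beta. \tag{13}$$
For $S\in[T/4,T/2]$, apply Lemma 1 to the restriction of $\dot z$ to $[S,T]$:
$$\mathcal E_{[T/2,T]}(\dot z)\lesssim\int_S^T\dot z(t)^\top\Big(\int_0^Sh(t-s)\dot z(s)\,ds+h(t)\zeta(0)+\dot\beta(t)\Big)dt.$$
Put
$$\mathcal A(T):=\int_{T/8}^T\|\dot z\|^2,\qquad Z(T):=\varrho+\sup_{[0,T]}\|\zeta\|.$$
Split the inner integral at $T/8$. Integration by parts and (8) show that its part over $[0,T/8]$, together with the last two terms, has norm $\lesssim Z(T)/T^2$.

For the remaining part, average over $S$. A pair $s<t$ is separated by $S$ with probability at most $4(t-s)/T$, and $(t-s)r(t-s)\le k(t-s)$. Young's convolution inequality bounds the average by a multiple of $\ell\mathcal A(T)/T$. Thus
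$$\mathcal E_{[T/2,T]}(\dot z)\lesssim\frac\ell T\,\mathcal A(T)+\frac{Z(T)\sqrt{\mathcal A(T)}}{T^{3/2}}. \tag{14}$$

*Step 4: Boundedness.* By (12), $\mathcal A(T)\lesssim\varrho^2\ell$ and $Z(T)\lesssim\varrho\sqrt{T\ell}$. Then (14) gives $\mathcal E_{[T/2,T]}(\dot z)\lesssim\varrho^2\ell^2/T$. For $0\le s\le T^{1/4}$, it follows that
$$\|\zeta(T)-\zeta(T-s)\|^2\le\mathcal E_{[T/2,T]}(\dot z)\int_0^s\frac{1}{k}\ \lesssim\ \frac{\varrho^2\ell^2}{\sqrt T}.$$
Now average $\|\zeta(T)\|^2\le2\|\zeta(T-s)\|^2+2\|\zeta(T)-\zeta(T-s)\|^2$ against the weight $k(s)$ on $[0,T^{1/4}]$. This weight has mass $\gtrsim\ell$, so
$$\|\zeta(T)\|^2\lesssim\frac{\mathcal E_{[0,T]}(\zeta)}{\ell}+\frac{\varrho^2\ell^2}{\sqrt T}. \tag{15}$$
With (11), this proves $\|\zeta(T)\|\lesssim\varrho$.

*Step 5: The sharp bound on $\dot z$.* Now $Z(T)\lesssim\varrho$, so (14) implies
$$\mathcal E_{[T/2,T]}(\dot z)\lesssim\ell\mathcal A(T)/T+\varrho^2/T^2. \tag{16}$$
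Let $a(T):=\int_{T/2}^T\|\dot z\|^2$, and fix $\theta\in(0,1/2]$. For all $T\geq8$ beyond a threshold $T_\theta$, we have $L:=\theta T/\ell\ge1$. Lemma 2 on $[T/2,T]$, together with (11) and (16), then gives
$$a(T)\le c_1\Big(\theta\mathcal A(T)+\frac{\varrho^2\ell^2}{\theta T}\Big),$$
where $c_1$ does not depend on $\theta$.

Set $m(T):=\sup_{t\le T}t\,a(t)/\ell(t)^2$, which is finite. Then
$$\mathcal A(T)=a(T)+a(T/2)+a(T/4)\le7m(T)\ell^2/T.$$
Choose $\theta$ with $7c_1\theta\le1/2$, and use (12) for times below the threshold. We obtain $m(T)\le\frac12m(T)+c_2\varrho^2$ for a constant $c_2$. Hence $\mathcal A(T)\lesssim\varrho^2\ell^2/T$, and (16) yields
$$\mathcal E_{[T/2,T]}(\dot z)\lesssim\varrho^2\ell^3/T^2.$$

*Step 6: The residual.* Write
$$H[\,\zeta\,](T)=\int_0^Th(s)\big(\zeta(T)-\zeta(T-s)\big)ds+\Big(\int_T^\infty h\Big)\zeta(T).$$
By (8) and Step 4, the contributions from $s>T/2$ are $\lesssim\varrho/T$, and so is $\beta(T)$. The rest is bounded by a multiple of
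$$\int_{T/2}^Tk(T-t)\|\dot z(t)\|\,dt\le\sqrt{\ell\,\mathcal E_{[T/2,T]}(\dot z)}\lesssim\frac{\varrho\,\ell^2}T.$$
This bounds $p(T)$. The same computation with $Ce^{At}B$ in place of $h$ bounds $d(T)$.

*Step 7: The limit.* The signal $z$ is bounded, $p\to0$, and $F_w$ has a closed graph. Every cluster point of $z$ therefore lies in $\mathcal Z^\star$.

If $z_{-\infty}$ exists, let $z^\star$ be its projection onto the closed convex set $\mathcal Z^\star$ in the norm defined by $M$. Then $\beta(t)/k(t)\to M(z_{-\infty}-z^\star)$, and the projection inequality gives $\limsup_{t\to\infty}\zeta^\top\beta/k\le0$. By (10), $\mathcal E_{[0,T]}(\zeta)=o(\ell)$, and (15) gives $\zeta(T)\to0$. ∎

### B. Proof of Theorem 4

Take $z^\circ=0$. Then $\|\zeta(t)\|\le\sqrt2\,b$ for $t\ge0$. Since $p+\mathrm{col}(0,w)\in F_0(z)$, monotonicity gives $\dot z^\top\dot p\ge-\nu\|\dot z\|$.

Apply Lemma 1 on $[0,T]$ and use (13). The terms $h\zeta(0)+\dot\beta$ are $O(r)$ and can be absorbed by $\int_0^T k\|\dot z\|^2$ at the cost of a constant. With $V_T^2:=\frac1T\int_0^T\|\dot z\|^2$, this yields
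$$\mathcal E_{[0,T]}(\dot z)\le8\nu TV_T/\gamma+c',$$
where $c'$ does not depend on $T$. Lemma 2 with $L=\sqrt{b/\nu}\ge1$ gives, for $T\ge L$,
$$V_T^2\le c\big(8L\nu V_T/\gamma+2b^2/L^2+Lc'/T\big).$$
Hence $\mathrm{rms}(\dot z)\le c_\gamma\sqrt{\nu b}$, where $c_\gamma$ depends only on $\gamma$.

As $t\to\infty$,
$$\|\bar z(t)-z(t)\|\le\int_0^Lk(s)\|\dot z(t-s)\|\,ds+3b\,k(L)+o(1).$$
Therefore
$$\mathrm{rms}(\bar z-z)\le\log(1+L)\,\mathrm{rms}(\dot z)+3\sqrt{\nu b}.$$
Up to a decaying term, $d$ is the response of $(G(s)-\Pi)/s$ to $\dot u$. This system has $\mathcal H_\infty$-norm at most $\gamma$, so $\mathrm{rms}(d)\le\gamma\,\mathrm{rms}(\dot z)$. The claim follows from (6). ∎

### C. Proof of Theorem 5

We use two classical facts [20]. First, by the Poisson representation, a nonnegative harmonic function $P$ on $\mathrm{Re}\,s>0$ satisfies
$$\int_{\mathbb R}\frac{P(\delta+j\omega)}{\delta^2+\omega^2}\,d\omega\le\frac{\pi P(2\delta)}\delta,\qquad\delta>0. \tag{17}$$
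Second, the Fejér–Riesz inequality, transferred to a half-plane, states that every $\psi$ analytic on $\mathrm{Re}\,s>\delta$ satisfies
$$\int_\delta^\infty|\psi(s)|\,ds\le\frac12\sup_{\delta'>\delta}\int_{\mathbb R}|\psi(\delta'+j\omega)|\,d\omega. \tag{18}$$

Suppose that $\varphi(t)\le c\log^2t/t$ for large $t$. We must bound $c$ from below. Let $T(s,\sigma)$ be the closed-loop transfer function from $w$ to $u_2$ for the static plant. Throughout, $\mathrm{Re}\,s>0$.

*Step 1: Robustness.* We claim that
$$|W(s)T(s,\sigma)|\le1\qquad\text{for real }\sigma\ne0. \tag{19}$$
This is the usual small-gain argument. If (19) fails, then $WT$ has a boundary value of modulus greater than one at some $j\omega_0\neq0$. Take $s_0=\eta+j\omega_0$. The numbers $\pm(a-s_0)/(a+s_0)$, $a\in[0,\infty]$, take every phase, and their squared modulus is at least $1-2\eta/|\omega_0|$.

For small $\eta$, some scaled all-pass $\Delta$ with $\|\Delta\|_\infty\le1$ therefore satisfies $(W\Delta T)(s_0)=1$. For the admissible plant $[\,1\ \ W\Delta\,]$, the closed-loop map $T/(1-W\Delta T)$ then has a pole at $s_0$. This contradicts robust stability.

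*Step 2: Poles with respect to $\sigma$.* For $\sigma=\infty$ and the static plant, let $K_{ij}\in\mathcal H_\infty$ be the blocks of the map from (a signal added to $q$, $w$) to $(v,u_2)$. We have
$$I_N\otimes(\mathcal P_{\mathcal U_\sigma}-\mathcal P_{\mathcal U_\infty})=\frac{Y(\sigma)}{1+\sigma^2},\qquad Y(\sigma):=I_N\otimes\begin{bmatrix}-1&\sigma\\\sigma&1\end{bmatrix}.$$
Consequently,
$$T=K_{22}+K_{21}Y\big((1+\sigma^2)I-K_{11}Y\big)^{-1}K_{12}.$$
The determinant $\chi(s,\sigma)$ of the inverted matrix is analytic in $s$ and is a monic polynomial of degree $4N$ in $\sigma$. By stability, it does not vanish for real $\sigma\ne0$.

Divide $\chi$ by the largest power of $\sigma$ that divides it for all $s$. By Hurwitz's theorem, the quotient does not vanish at $\sigma=0$ either. Its number of roots in the upper half-plane is therefore a constant $n\le4N$. Write these roots as $jD_1(s),\dots,jD_n(s)$, so that $\mathrm{Re}\,D_i>0$, and set
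$$\mathcal B(\sigma):=\prod_{i=1}^n\frac{\sigma-jD_i}{\sigma+j\overline{D_i}}.$$
By (19), the rational function $T(s,\cdot)$ has no pole on the real axis or at infinity. Thus $\mathcal B\,T(s,\cdot)$ is bounded and analytic in the upper half-plane.

For a parameter $L>0$, define
$$P(s):=\mathrm{Re}\sum_{i}\frac{Ls\,D_i}{Ls+D_i}=\sum_i\frac{|Ls|^2\,\mathrm{Re}\,D_i+|D_i|^2\,\mathrm{Re}(Ls)}{|Ls+D_i|^2}.$$
The first sum is analytic in $s$ by the argument principle, so $P$ is harmonic and nonnegative. For real $s$, each summand equals $Ls-(Ls)^2\,\mathrm{Re}\,(Ls+D_i)^{-1}\le Ls$. Hence (17) gives
$$\int_{\mathbb R}\frac{P(\delta+j\omega)}{\delta^2+\omega^2}\,d\omega\le8\pi NL\qquad\text{for all }\delta>0. \tag{20}$$

*Step 3: Consequences of (9).* Let $\epsilon(t,\sigma):=1+\sigma u_2(t)$. Its Laplace transform is $\hat\epsilon=(1+\sigma T)/s$. Let $\kappa(\sigma):=(1-j\sigma)^{-2}$. Since $\epsilon=\sigma(u_2-u_2^\star)=y-(u_1-\sigma u_2)$, (9) gives
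$$|\epsilon|\le C_0\sqrt{1+\sigma^2},\qquad|\epsilon\kappa|\le\min\{C_0,\varphi(t)/|\sigma|\}.$$
The square of this minimum has integral $4C_0\varphi(t)$ over $\sigma\in\mathbb R$. Put
$$J(s)^2:=\int_{\mathbb R}|\hat\epsilon\kappa|^2d\sigma,\qquad\Psi(\delta):=\int_0^\infty\varphi(t)e^{-2\delta t}dt.$$
Plancherel's theorem yields
$$\int_{\mathbb R}J(\delta'+j\omega)^2d\omega\le8\pi C_0\Psi(\delta)\qquad\text{for }\delta'\ge\delta. \tag{21}$$

Define $f(s):=\int_{\mathbb R}T(s,\sigma)\kappa(\sigma)\,d\sigma$, which is analytic by (19). As $s\downarrow0$ along the real axis, $1+\sigma T=s\hat\epsilon\to0$, and this quantity is bounded by $C_0\sqrt{1+\sigma^2}$. Dominated convergence gives
$$\mathrm{Im}\,f(s)=\int_{\mathbb R}\frac{2\sigma T(s,\sigma)}{(1+\sigma^2)^2}\,d\sigma\ \longrightarrow\ -\pi. \tag{22}$$

*Step 4: A pointwise bound on $f$.* Fix $s$. Let $H^1,H^2$ be the Hardy spaces of the upper half-plane in the variable $\sigma$, and recall that functions in $H^1$ have zero integral over $\mathbb R$. Set
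$$\theta:=L|s|,\qquad g(\sigma):=\frac\theta{\theta-j\sigma},\qquad g_1:=\big(1-\overline{\mathcal B(j\theta)}\,\mathcal B\big)g.$$
Then $|g|\le1$ and $g-g_1\in\mathcal BH^2$. Since $g$ is a multiple of the reproducing kernel at $j\theta$,
$$\int_{\mathbb R}|g_1|^2=\pi\theta\big(1-|\mathcal B(j\theta)|^2\big)\le4\pi\sum_i\frac{\theta^2\,\mathrm{Re}\,D_i}{|\theta+D_i|^2}\le8\pi P(s).$$
The last step uses $|Ls+D_i|^2\le2|\theta+D_i|^2$.

Split $f=\int T\kappa g^2+\int T\kappa(1-g^2)$. In the first integral, $T\kappa(g^2-g_1^2)\in H^1$, so $g$ may be replaced by $g_1$. By (19), this integral has modulus at most $8\pi P/|W|$.

In the second integral, use $1-g=-j\sigma g/\theta$, $\sigma T=s\hat\epsilon-1$, and $\int\kappa g(1+g)=0$. It becomes
$$-\frac{js}\theta\int_{\mathbb R}\hat\epsilon\kappa\,(1+g)\,g\,d\sigma.$$
As $\mathcal B\hat\epsilon\kappa\in H^2$, the last factor $g$ may be replaced by $g_1$. The Cauchy–Schwarz inequality now gives
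$$|f(s)|\le\frac{8\pi P(s)}{|W(s)|}+\frac2L\,J(s)\sqrt{8\pi P(s)}. \tag{23}$$

*Step 5: Integration.* Apply (18) to $\psi(s)=f(s)/(s(1+s))$. By (23),
$$|\psi|\le\frac{8\pi P}{\gamma|s|^2}+\frac{2J\sqrt{8\pi P}}{L|s|}.$$
Put $X=\log(1/\delta)$. We estimate the left side of (18) by (22), and the right side by (20), (21), and the Cauchy–Schwarz inequality. For all small $\delta$ and every $L>0$, this gives
$$2X\le c_3\Big(\frac{NL}\gamma+\sqrt{\frac{NC_0\Psi(\delta)}L}\Big),$$
with an absolute constant $c_3$. The choice $L=\gamma X/(c_3N)$ yields
$$\Psi(\delta)\ge\frac{\gamma X^3}{c_3^3N^2C_0}.$$
On the other hand, the assumed bound on $\varphi$ implies $\Psi(\delta)\le(c/3+o(1))X^3$ as $\delta\downarrow0$. Hence $c\ge3\gamma/(c_3^3N^2C_0)$. Undoing the time scaling contributes the factor $\tau$. ∎

### D. Proof of Theorem 6

Set $\omega=\sqrt{\nu/(5\gamma b)}$ and $\sigma=2\gamma\omega$. Both are at most one. With $n=\mathrm{col}(\sigma,\sqrt{1-\sigma^2})$, take
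$$\Phi_1=\mathcal I_{\{\eta n\,:\,|\eta|\le b\}},\qquad\Phi_2(y)=b|y|.$$
For $u=\eta n$ and $|w|\le\sigma b$, put $\bar y=\sigma\eta+w$. We claim that
$$\mathrm{res}_w(u)\ge|\bar y|/2. \tag{24}$$
By symmetry, let $\bar y>0$. If $\lambda<b$, every element of $F_w(u,\lambda)$ has second component of modulus at least $\bar y$. If $\lambda=b$, note that $\eta>-b$. The first component then has inner product at least $\sigma b\ge\bar y/2$ with $n$. This proves (24).

Run the controller on the static plant with $w_0(t)=\frac12\sigma b\sin\omega t$, and let $u=\eta(t)n$ be the resulting input. Next consider the plant $G=\Pi+Vn^\top$, started from rest, and the disturbance $w_1$, where
$$V(s)=\frac\sigma2\,\frac{\omega s}{(s+\omega)^2},\qquad w_1=w_0-V[\,\eta\,].$$
This plant satisfies Assumption 1, because $\omega^2\sqrt{1+\xi^2}\le\omega^2+\xi^2$ for all real $\xi$. The peak-to-peak gains of $V$ and $sV$ are at most $\sigma/2$ and $2\sigma\omega$, respectively. Hence $|w_i|\le\sigma b$ and $|\dot w_i|\le\frac52\sigma\omega b=\nu$ for $i=0,1$.

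The input $u$ produces the same measurement $y$ in both cases, so it is also the closed-loop input in the second case. Let $\bar y_i=\sigma\eta+w_i$. Then
$$V[\,w_0\,]=V[\,\bar y_0\,]-\sigma(\bar y_0-\bar y_1).$$
Since $\|V\|_\infty=|V(j\omega)|=\sigma/4$, it follows that
$$\mathrm{rms}(w_0)\le5\,\mathrm{rms}(\bar y_0)+4\,\mathrm{rms}(\bar y_1).$$
Thus $\mathrm{rms}(\bar y_i)\ge\sigma b/(18\sqrt2)$ for some $i$. By (24), the corresponding residual has root-mean-square value at least
$$\frac{\sqrt{\gamma\nu b}}{18\sqrt{10}}\ge\frac{\sqrt{\gamma\nu b}}{60}.\qquad∎$$
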